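# Capturing the Commute Times of a Directed Graph with a Random Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner such as POUNCE sees a graph through the distances induced by its Laplacian kernel. On a strongly connected directed graph the squared distances are the *commute times* of the random walk. We give a randomized algorithm, GRAFT, which replaces any such graph by an undirected weighted tree, not necessarily a subgraph. The tree never underestimates a commute time, and in expectation it overestimates each one by at most a universal constant factor. The walk need not be reversible, and the factor available from general metric embeddings is $O(\log n)$. We extend the result to graphs that are both signed and directed, that is, to every nonsingular matrix which is diagonally dominant by rows and by columns.

## 1 Introduction

We study the geometry that a graph presents to a learner. In the online labeling game the vertices of a known graph arrive one at a time, and the learner must guess each label before it is revealed. Herbster's POUNCE algorithm [15] places the vertices in the feature space of a Laplacian kernel and makes at most

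$$\mathcal N(X,\rho)+\|\mathbf u\|^2\rho+1 \tag{1}$$

mistakes. Here $\mathbf u$ is a separating classifier, and $\mathcal N(X,\rho)$ is the number of sets of squared diameter $\rho$ needed to cover the input space $X$. The bound rewards cluster-structure when it is present. It leaves open what structure the input space of a graph can have.

The motivating example in [15] is the graph of web links, which is directed. That paper also admits *signed* edges, which express dissimilarity. We therefore consider a diagonally dominant matrix $\mathbf M$, with no assumption of symmetry and none on the signs off the diagonal. The squared distance between two vertices is

$$d_{\mathbf M}(p,q):=(\mathbf e_p-\mathbf e_q)^\top\mathbf M^+(\mathbf e_p-\mathbf e_q). \tag{2}$$

For an undirected Laplacian this is the effective resistance. For a directed Laplacian it is, up to scale, the expected time for the random walk to go from $p$ to $q$ and back. The two hypotheses behind graph-based learning suggest two questions.

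> **Cluster Question:** Can the input space of a graph always be divided, at any prescribed scale, into clusters that seldom separate nearby points?
>
> **Manifold Question:** Can a graph be built so that $d_{\mathbf M}$ reproduces the distances of a given manifold?

In Section 4 we give the algorithm GRAFT. Theorem 3 states that, for the Laplacian of any strongly connected directed graph, it returns a random tree $T$ whose path lengths $d_T$ satisfy

$$d_{\mathbf M}(p,q)\le d_T(p,q)\qquad\text{and}\qquad \mathbb E\,d_T(p,q)\le C\,d_{\mathbf M}(p,q) \tag{3}$$

for all vertices $p,q$. The constant $C$ is universal. It does not depend on the size of the graph, its degrees, its weights, or how far the walk is from reversible. To our knowledge the best published factor is the $O(\log n)$ of [11], which holds for every $n$-point metric. The first step of the proof, Lemma 6, answers the cluster question affirmatively for these graphs, with no logarithmic loss.

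In Section 5 we prove (3) for every nonsingular matrix that is diagonally dominant by rows and columns. This includes the positive definite signed Laplacians of [15]. It follows that the manifold question has a negative answer already in the plane: for none of these matrices does $d_{\mathbf M}$ reproduce the distances of a large square grid with bounded distortion.

Our results concern the geometry of the input space. We do not claim a new mistake bound.

## 2 Background

Trees are the standard device for making graph prediction fast [9, 16, 17]. For directed graphs, the commute time is known to be a squared Euclidean distance of the form (2) [7]. Learning methods nevertheless commonly begin by symmetrizing the graph [25].

### 2.1 Replacing a Graph by a Tree

The approximation of a metric by a random tree was introduced in [3, 5], and the factor $O(\log n)$ of [11] is optimal for general metrics. Randomness is needed in our setting too, since a single tree distorts an undirected $n$-cycle by $\Omega(n)$ [24].

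Good clusterings at every scale do not suffice for (3). Shortest paths in planar graphs have such clusterings [18], yet the $m\times m$ grid requires the factor $\Omega(\log m)$ [19]. Constant factors are known for certain hyperbolic spaces, and for fractional powers of metrics of finite Nagata dimension [12, 20]. Those constants depend on the geometry of the space.

Alev et al. [2] partition an undirected graph into parts of small resistance diameter while cutting a small fraction of its total edge weight. Peng et al. [23] develop resistance partitions for the sparsification of Eulerian graphs. Lemma 6 concerns the directed commute time, and it bounds the probability of separating each pair of vertices. On the negative side, von Luxburg et al. [22] show that commute times lose the geometry of the data for the usual neighborhood graphs. Corollary 10(c) has a weaker conclusion, but it applies to every construction.

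We borrow several techniques.

- Clusters are grown with a random radius, as in [5, 8], and their size is adapted to a Lipschitz function, as in [21].
- Lemma 7 is in the spirit of the embeddings of hyperbolic spaces in [12, 20].
- Lemma 8 follows the principle of Bishop and Jones [6] and Azzam [4] that a curve which is not straight at many scales must be long.
- Signs are removed with the double cover of Gremban [13].

### 2.2 Directed Cycles are Hard for Symmetrization

Let $\mathbf M$ be the Laplacian of the directed $n$-cycle with unit weights. Then $d_{\mathbf M}(p,q)=1$ for all $p\ne q$, so the graph is a single cluster. Now add the reversed edges. The result is the undirected cycle, in which vertices $k$ steps apart have $d_{\mathbf M}=k(n-k)/n$.

Thus symmetrization distorts the geometry by a factor of order $n$. Moreover, adding edges has increased distances, so Rayleigh's monotonicity law fails. We accordingly use no electrical principles and work directly with the walk and its time reversal.

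## 3 Preliminaries

Let $V:=\{1,\dots,n\}$ with $n\ge2$. We write $\mathbf e_p$ for a coordinate vector and $\mathbf M^+$ for the pseudoinverse. The letter $C$ denotes a universal constant which may change between occurrences.

A real matrix $\mathbf M$ is *diagonally dominant* if its row excesses $\sigma_i:=M_{ii}-\sum_{j\ne i}|M_{ij}|$ and its column excesses $\sigma_i':=M_{ii}-\sum_{j\ne i}|M_{ji}|$ are all nonnegative. As in [15, Lemma 1], expanding the squares gives

$$2\,\mathbf f^\top\mathbf M\mathbf f=\sum_{i\ne j}|M_{ij}|\big(f_i+\operatorname{sign}(M_{ij})f_j\big)^2+\sum_i(\sigma_i+\sigma_i')f_i^2 . \tag{4}$$

This is nonnegative, and it vanishes only if $\mathbf M\mathbf f=\mathbf 0$. Hence for nonsingular $\mathbf M$ the symmetric part of $\mathbf M^{-1}$ is a positive definite kernel, and $d_{\mathbf M}$ is its squared distance.

### 3.1 The Directed Laplacian

Let $\mathbf P$ be the transition matrix of the walk on a strongly connected weighted directed graph, and let $\pi$ be its stationary distribution. The *directed Laplacian* is $\mathbf M:=\operatorname{diag}(\pi)(\mathbf I-\mathbf P)$. Every irreducible matrix with nonpositive off-diagonal entries and zero row and column sums is a positive multiple of such a matrix.

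Let $\tau_S$ be the time at which the walk first visits a nonempty set $S$, and let $\tau_y^+$ be the first positive time at which it visits $y$. Define the hitting time $H(x,y):=\mathbb E_x\tau_y$ and the commute time

$$R(x,y):=H(x,y)+H(y,x).$$

Since $H$ obeys the triangle inequality, $R$ is a metric. Diameters and the closed balls $B(x,\rho)$ refer to $R$. We write

$$(x|y)_p:=\tfrac12\big(R(p,x)+R(p,y)-R(x,y)\big).$$

The *Green function* $g_S$ is the inverse of the principal submatrix of $\mathbf M$ on $V\backslash S$, extended by zero. Thus $\pi_yg_S(x,y)$ is the expected number of visits to $y$ before $\tau_S$, starting from $x$. We use the following standard identities [1, Chapter 2], in which $y\notin S$:

$$g_S(x,y)=\mathbb P_x(\tau_y<\tau_S)\,g_S(y,y),\qquad \frac1{g_S(y,y)}=\pi_y\,\mathbb P_y(\tau_S<\tau_y^+), \tag{5}$$

$$g_p(x,y)=H(x,p)+H(p,y)-H(x,y). \tag{6}$$

In particular $g_p(x,x)=R(p,x)$. Since $\mathbf M g_q(\cdot,p)=\mathbf e_p-\mathbf e_q$, we have $d_{\mathbf M}=R$. The *reversed walk* has Laplacian $\mathbf M^\top$. It has the transposed Green functions and the same $R$.

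**Lemma 1.** *The following hold for all vertices and all nonempty $S$.*

*(i) We have*

$$g_p(x,y)+g_p(y,x)=2(x|y)_p,\qquad |g_p(x,y)-g_q(x,y)|\le R(p,q),$$

$$g_p(q,x)+g_q(p,x)=g_p(x,q)+g_q(x,p)=R(p,q).$$

*(ii) $g_S(x,y)\,g_S(y,z)\le g_S(x,z)\,g_S(y,y)$.*

*(iii) Both $g_S(x,y)$ and $g_S(y,x)$ lie between $g_S(y,y)-R(x,y)$ and $g_S(y,y)$.*

*(iv) We have*

$$(x|y)_p\,\min\{g_p(y,z),g_p(z,y)\}\le (x|z)_p\,R(p,y), \tag{7}$$

$$(x|y)_p\,\big(\max\{R(p,y),R(p,z)\}-R(y,z)\big)\le (x|z)_p\,R(p,y). \tag{8}$$

*(v) If $y,z\ne p$, then either walk, from any start, visits both $y$ and $z$ before $p$ with probability at most*

$$\frac{\max\{g_p(y,z),g_p(z,y)\}}{\min\{R(p,y),R(p,z)\}} .$$

*Proof.* Part (i) follows from (6) and the triangle inequality for $H$.

Part (ii) is the classical path-product inequality. It follows from (5) and

$$\mathbb P_x(\tau_z<\tau_S)\ge\mathbb P_x(\tau_y<\tau_S)\,\mathbb P_y(\tau_z<\tau_S).$$

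In (iii) we may assume $y\notin S$ and $x\ne y$. By (5), $g_S(y,y)-g_S(x,y)=\mathbb P_x(\tau_S<\tau_y)g_S(y,y)$. This is at most $R(x,y)$, by (5) and

$$\mathbb P_y(\tau_S<\tau_y^+)\ge\mathbb P_y(\tau_x<\tau_y^+)\,\mathbb P_x(\tau_S<\tau_y).$$

The reversed walk gives the claim for $g_S(y,x)$.

For (7), add (ii) for the triples $(x,y,z)$ and $(z,y,x)$. Then (8) follows from (iii). For (v), condition on which of $y,z$ is visited first and use (5). □

## 4 The GRAFT Algorithm

The usual way to build a tree is to cluster at every scale. Each scale then adds a constant to the expected distortion, which is the source of the logarithm. GRAFT *(Gated-Rays-And-Fused-Trajectories)* avoids this sum.

Within a cluster it chooses a root. Wherever a vertex can reach the root along a nearly straight route, it follows that route and skips the intervening scales. It forms a new cluster only where such routes fail. Each failure lengthens the chains of vertices passing nearby, and this makes all coarser clusterings cheaper by a constant factor. The total cost is therefore a geometric series.

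Fix a vertex $o$ and call $h(x):=R(o,x)$ the *height* of $x$. Let $\epsilon\in(0,1)$ be the universal constant set in (12) below.

**Definition 2.** *A vertex $b$ is a* gate *from $x$ to $a$ at distance $\lambda$ if*

$$|R(x,b)-\lambda|\le\epsilon\lambda\qquad\text{and}\qquad (x|a)_b\le\epsilon\lambda .$$

*An* obstacle *is an ordered pair $(x,a)$ with $x\ne a$ and $h(a)\le h(x)$. Consider the distances in $(0,R(x,a)/100]$ at which there is no gate from $x$ to $a$. All sufficiently small distances are among them. Fix one that exceeds half their supremum, and call it the* width *$w(x,a)$.*

*The* range *of the obstacle is the interval $[w(x,a),R(x,a)]$. The obstacle* covers *$z$ if $R(x,z)\le w(x,a)/10$. We let $N(z;r,L)$ be the largest number of obstacles which cover $z$ and have pairwise disjoint ranges contained in $[r,L]$.*

Thus there is a gate at every distance in $[2w(x,a),R(x,a)/100]$. The endpoints of a range have ratio at least $100$. We set $w(a,a):=0$.

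A *tree over* $A\subseteq V$ is a finite tree whose nodes are copies of vertices of $V$, with a designated copy of each vertex of $A$. An edge between copies of $x$ and $y$ has length $R(x,y)$. By the triangle inequality every such tree satisfies $d_T\ge R$ on $A$.

**Theorem 3.** *There is a universal constant $C$ with the following property. For every strongly connected weighted directed graph, GRAFT$(V)$ returns a random tree $T$ over $V$ such that*

$$R(x,y)\le d_T(x,y)\qquad\text{and}\qquad\mathbb E\,d_T(x,y)\le C\,R(x,y)\qquad(x,y\in V).$$

> **Input:** a nonempty set $A\subseteq V$.
>
> **Root:** Let $a$ be a vertex of least height in $A$. If $A=\{a\}$, return a single node.
>
> **Scale:** For $x\in A$ set $\bar w(x):=\max_{z\in A}\big(w(z,a)-10R(x,z)\big)$.
>
> **Cluster:** Draw fresh independent partitions $\mathcal P_j$, $j\in\mathbb Z$, as in (20). Two vertices of $A\backslash a$ lie in the same *$j$-cell* if no $\mathcal P_i$ with $i\ge j$ separates them. A $j$-cell is *ripe* if it contains an $x$ with $\bar w(x)\ge100\cdot2^j$. The *child* containing $x\in A\backslash a$ is its ripe cell of largest $j$.
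>
> **Recurse:** Call GRAFT on each child. Let $Z$ be the set of their roots.
>
> **Join:** Connect $Z$ to $a$ by the tree of Lemma 7, with $w_z:=2w(z,a)$. Return the result, r ooted at $a$.

**Fig. 1.** The GRAFT Algorithm

### 4.1 Proof of Theorem 3

We first construct clusters at one scale, then the joining tree, and then the cheaper partitions $\mathcal P_j$.

**Clusters at one scale.** In general $g_S(x,x)$ may be small although every vertex of $S$ is far from $x$. The center of a star with many leaves is an example. The next lemma shows that this cannot happen when $S$ lies below $x$.

**Lemma 4.** *Suppose that $o\in S$ and $h(s)\le h(x)$ for all $s\in S$. Let $\mu$ be the law of the first vertex of $S$ visited by the walk from $x$, and let $r:=g_S(x,x)$. Then the set $F:=\{s\in S:R(x,s)>16r\}$ satisfies $\mu(F)<1/2$.*

*Proof.* We may assume $x\notin S$. For $z\in S$ we have

$$\mathbb P_x(\tau_z<\tau_x^+)=\mathbb P_x(\tau_S<\tau_x^+)\sum_s\mu(s)\,\mathbb P_s(\tau_z<\tau_x).$$

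By (5) this says that

$$\sum_s\mu(s)\,g_x(s,z)=r\qquad(z\in S). \tag{9}$$

Start the walk at $o$, and let $Y$ be the $\mu$-measure of the vertices of $F$ that it visits before $x$. By Lemma 1(i),

$$g_x(o,s)+g_x(s,o)=R(x,s)+h(x)-h(s)\ge R(x,s).$$

So a vertex $s\in F$ is visited before $x$ with probability $g_x(o,s)/R(x,s)\ge1-g_x(s,o)/(16r)$. By (9) with $z=o$ we get $\mathbb EY\ge\mu(F)-1/16$. On the other hand, Lemma 1(v) and (9) give

$$\mathbb EY^2\le\sum_{s,s'}\mu(s)\mu(s')\frac{g_x(s,s')+g_x(s',s)}{16r}=\frac18 .$$

Hence $\mu(F)\le1/16+1/\sqrt8<1/2$. □

**Lemma 5.** *For every $\rho>0$ there is a random set $W\subseteq V$ of diameter at most $256\rho$ such that, for all $x$,*

$$\mathbb P(x\in W)\ge\frac1{2n^2}\qquad\text{and}\qquad\mathbb P\big(W\cap B(x,\rho)\ne\emptyset\big)\le\frac{15}{n^2}.$$

*Proof.* Set $\Delta:=4\rho$. List the vertices as $v_1=o,v_2,\dots,v_n$ in order of nondecreasing height. Let $S_k:=\{v_1,\dots,v_k\}$ and $r_k(x):=g_{S_k}(x,x)$, with $r_0:=\infty$. Let $\mu_k(x,\cdot)$ be the law of the first vertex of $S_k$ visited from $x$.

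By Lemma 1(iii), each $r_k$ with $k\ge1$ is 1-Lipschitz. For $k\ge2$, writing $g:=g_{S_{k-1}}$, the strong Markov property gives

$$r_{k-1}(x)-r_k(x)=\mu_k(x,v_k)\,g(v_k,x)=\frac{g(x,v_k)\,g(v_k,x)}{g(v_k,v_k)}. \tag{10}$$

Let $m_k(x)$ be the length of $[r_k(x),r_{k-1}(x)]\cap[\Delta,2\Delta]$, so that $\sum_km_k(x)=\Delta$. Define

$$f_{k,s}(x):=\begin{cases}m_k(x)\mu_k(x,s)&\text{if }R(x,s)\le32\Delta,\text{ and either }s=v_k\text{ or }r_k(x)\ge\Delta/2,\\0&\text{otherwise.}\end{cases}$$

Choose $k$, $s$ and $t\in(0,\Delta)$ uniformly and independently, and set $W:=\{x:f_{k,s}(x)>t\}$. Then $W\subseteq B(s,32\Delta)$. It remains to prove that

$$\sum_{k,s}f_{k,s}(x)\ge\Delta/2\qquad\text{and}\qquad\sum_{k,s}\ \max_{y\in B(x,\rho)}f_{k,s}(y)\le15\Delta .$$

Suppose $m_k(x)>0$. Then $r_{k-1}(x)>\Delta$ and $r_k(x)<2\Delta$. In particular $x\notin S_{k-1}$, so Lemma 4 applies to $S_k$. If $r_k(x)\ge\Delta/2$, that lemma gives $\sum_sf_{k,s}(x)\ge m_k(x)/2$.

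If instead $r_k(x)<\Delta/2$, then $\mu_k(x,v_k)\ge1/2$. This is trivial for $k=1$, and otherwise follows from (10) and $g(v_k,x)\le r_{k-1}(x)$. Lemma 4 then forces $R(x,v_k)\le16r_k(x)$, so $f_{k,v_k}(x)\ge m_k(x)/2$. This proves the first inequality.

Now let $y\in B(x,\rho)$. If $r_k(y)\ge\Delta/2$, then (5) and Lemma 1(iii) give $\mathbb P_x(\tau_y<\tau_{S_k})\ge1/2$. Hence $\mu_k(y,s)\le2\mu_k(x,s)$ for all $s$. Treating $s=v_k$ separately, we obtain

$$\sum_s\max_yf_{k,s}(y)\le3\max_ym_k(y).$$

If $m_k(y)>0$, then $r_{k-1}(x)>3\Delta/4$ and $r_k(x)<9\Delta/4$. The indices $k$ with these two properties are consecutive. For the first and last of them we use $m_k(y)\le\Delta$.

For the others, $[r_k(x),r_{k-1}(x)]\subseteq[3\Delta/4,9\Delta/4]$. If $m_k(y)>0$ for such a $k$, then $g(y,y)>\Delta$, so Lemma 1(ii) and (iii) give

$$g(x,v_k)\ge\tfrac34g(y,v_k)\qquad\text{and}\qquad g(v_k,x)\ge\tfrac34g(v_k,y).$$

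By (10), $m_k(y)\le\frac{16}9(r_{k-1}(x)-r_k(x))$. Therefore $\sum_k\max_ym_k(y)\le2\Delta+\frac{16}9\cdot\frac32\Delta\le5\Delta$. □

**Lemma 6.** *Let $\rho,\sigma>0$, and let $\ell$ be a metric on $V$ with $\ell(x,y)\ge\sigma$ whenever $R(x,y)>\rho$. There is a random partition of $V$ into cells of $R$-diameter at most $300\rho$ which separates each pair $x,y$ with probability at most $60\,\ell(x,y)/\sigma$.*

*In particular, with $C_0:=18000$, for every $\Delta>0$ there is a random partition into cells of diameter at most $\Delta$ such that*

$$\mathbb P(x,y\text{ are separated})\le C_0R(x,y)/\Delta . \tag{11}$$

*Proof.* Proceed in independent rounds. In each round draw $W$ from Lemma 5 and a uniform $t\in[0,\sigma)$. The round *captures* the vertices within $\ell$-distance $t$ of $W$, and those not captured earlier form a cell. Captured vertices lie within $R$-distance $\rho$ of $W$, which gives the diameter bound.

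A round captures $x$ but not $y$ only if $W$ meets $B(x,\rho)$ and $t$ falls in an interval of length at most $\ell(x,y)$. So it captures exactly one of $x,y$ with probability at most $30\,\ell(x,y)/(\sigma n^2)$. It captures at least one with probability at least $1/(2n^2)$. The ratio bounds the probability of separation.

For (11) take $\ell=R$ and $\sigma=\rho=\Delta/300$. □

**Joining clusters to the root.** We fix the constants

$$\eta:=10^{-5},\quad\kappa:=10^6C_0,\quad\zeta:=\frac{\eta}{28(\kappa+1)},\quad\xi:=\frac{1-e^{-\zeta}}2,$$

$$\omega:=\frac{10^6}{\xi},\quad\gamma:=\frac1{100\omega},\quad\epsilon:=\frac{\eta\gamma}{100}. \tag{12}$$

**Lemma 7.** *Let $a\in V$ and $Z\subseteq V\backslash a$. For each $z\in Z$ let $w_z>0$ be such that there is a gate from $z$ to $a$ at every distance in $[w_z,R(z,a)/100]$. Then there is a random tree $T$ over $Z\cup\{a\}$ such that, for all $x,y\in Z$,*

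$$\mathbb E\,d_T(x,a)\le3R(x,a)\qquad\text{and}\qquad\mathbb E\,d_T(x,y)\le C\big(R(x,y)+w_x+w_y\big).$$

*Proof.* Write $|x|:=R(x,a)$, and note that

$$R(x,b)=|x|-|b|+2(x|a)_b . \tag{13}$$

We let particles descend towards $a$ as a real parameter $t$, the *level*, decreases.

*Rays.* The *tolerance* of $z\in Z$ at level $t\le|z|$ is $s_z(t):=w_z+\gamma(|z|-t)$. Call $z$ *active* at $t$ if $t\le|z|$ and $s_z(t)\le\gamma t/100$. This implies $|z|-t\le|z|/100$.

Set $t_0:=|z|$ and $t_{i+1}:=t_i-s_z(t_i)$. At an active level $t\in(t_{i+1},t_i]$ the *position* of $z$ is $b_i$. Here $b_0:=z$, and for $i\ge1$ the vertex $b_i$ is a fixed gate from $z$ to $a$ at distance $|z|-t_i$.

Put $s:=s_z(t_i)$. The gates $b_i$ and $b_{i+1}$ have error at most $\epsilon(|z|-t_{i+1})\le\eta s/50$. Hence $R(z,b_{i+1})-R(z,b_i)\ge s/2$, and (8) gives $(a|b_i)_{b_{i+1}}\le\eta R(b_i,b_{i+1})/25$. Also $|b_i|-|b_{i+1}|\le(1+3\eta/25)s$ by (13). Using (13) once more,

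$$R(b_i,b_{i+1})\le(1+\eta/2)(t_i-t_{i+1}),\qquad\big|\,|b_i|-t\,\big|\le2s_z(t)\quad\text{for }t\in(t_{i+1},t_i]. \tag{14}$$

*Particles.* If $z$ is not active at level $|z|$, join it directly to $a$. Otherwise start a particle at that level with *leader* $z$. A particle always has the position and tolerance of its leader. When its leader ceases to be active, it moves to $a$ and stops.

For each $j\in\mathbb Z$ an independent Poisson clock rings at rate $\zeta2^{-j}$ per unit of level. At each ring we draw a fresh partition (11) with $\Delta=\kappa2^j$. Every particle with tolerance in $[2^{j-1},2^{j+2})$ then chooses a new leader. It takes the active vertex of least tolerance whose position lies in the particle's cell, with ties broken by a fixed order. Almost surely only finitely many rings matter.

Two particles that have the same leader at the same level move together from then on, and we say that they *fuse*. The trajectories, identified after fusion and at their final move to $a$, form a tree over $Z\cup\{a\}$.

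A change of leader never increases a tolerance. So over $D$ units of level a particle's tolerance grows by at most $\gamma D$.

A particle of tolerance $s$ is affected by rings at total rate at most $7\zeta/s$, and each ring moves it at most $2\kappa s$. By (14), following one ray for $D'$ units, starting at tolerance $s$, costs at most $(1+\eta/2)D'+2s$. Thus rings add at most $7\zeta(2\kappa+2)=\eta/2$ to the expected cost per unit of level. For a particle of current tolerance $s$, excluding its final move,

$$\mathbb E[\text{length traveled in the next }D\text{ units}]\le(1+\eta)D+2s. \tag{15}$$

Including the final move, a particle at level $t$ has expected remaining length at most $3t$. This proves the first claim.

*Two particles approach.* Consider two unfused particles at level $t$, with positions $X,Y$ and larger tolerance $S$. Set

$$D:=10R(X,Y)+S,\qquad\Phi:=R(X,Y)+\omega S,$$

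and set $\Phi:=0$ after fusion. Suppose that

$$t>101D+100S/\gamma . \tag{16}$$

Then neither particle stops during the next $D$ units, which we call a *block*. Their tolerances stay at most $S':=S+\gamma D$. Let $X',Y'$ be their positions at the end of the block, and define

$$e:=(\text{total length traveled by the two particles in the block})-2D+16S'.$$

By (15), $\mathbb Ee\le3\eta D+20S$.

By (14), any part of a trajectory spanning $D'$ units has length at least $D'-4S'$. Hence $e\ge8S'$. Applying the same lower bound to the remaining parts, we see that any part spanning $D'$ units has length at most $D'+e$. By (13) it follows that $(Y|a)_{Y'}\le e$.

We claim that $R(X',Y')\le250e$. If $e\ge D/100$, this follows from the triangle inequality. Otherwise $R(Y',X)\ge D-e\ge2R(X,Y)$, so (8) gives $(a|X)_{Y'}\le2e$. Let $U$ be the position of the first particle $20e$ units before the end of the block. Then

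$$R(Y',X)-R(U,X)\ge(D-e)-(D-19e)=18e,$$

so (8) gives $(a|U)_{Y'}\le R(U,Y')/9$. By (13), $R(U,Y')\le21e+\frac29R(U,Y')$, that is, $R(U,Y')\le27e$. Since $R(U,X')\le21e$, the claim follows. Taking expectations,

$$\mathbb E\,R(X',Y')\le R(X,Y)/10+10^4S .$$

*Two near particles fuse.* Call the particles *near* if $R(X,Y)\le10^5S$. In that case choose $j$ with $2^j\le S<2^{j+1}$. With probability at least $2\xi$, clock $j$ rings in the first $S$ units of the block.

Condition on the level of its first ring. The bound (15) remains valid before that ring, so the expected distance between the particles at the ring is at most $2\cdot10^5S$. By (11) they lie in the same cell with probability at least $1/2$.

Both tolerances are then below $2^{j+2}$. If both are at least $2^{j-1}$, the particles fuse. Otherwise both tolerances are below $S/2$ after the ring. Thus with probability at least $\xi$ the particles fuse or end the block with tolerances at most $S/2+\gamma D$.

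*Conclusion.* Let $\Phi'$ be the value of $\Phi$ at the end of the block. We have shown that

$$\mathbb E\Phi'-\Phi\le-0.9R(X,Y)+10^4S+D/100-5\cdot10^5S\cdot\mathbf 1[\text{near}]\le-D/20 .$$

The last step uses $D\le1.1\cdot10^6S$ if the particles are near, and $D\le11R(X,Y)$ otherwise.

Run successive blocks until the particles fuse or (16) fails. There are boundedly many blocks, since $D\ge\min_zw_z$. By (15) a block costs at most $7D$ in expectation, so the blocks cost at most $140$ times the initial value of $\Phi$. If (16) fails, the expected remaining cost is at most $6t\le C\Phi$. Since $\Phi$ is a supermartingale, the total expected cost is at most $C$ times its initial value.

Finally, let $|x|\ge|y|$ and put $D_0:=|x|-|y|\le R(x,y)$. If $w_x+w_y+\gamma D_0\ge\gamma|y|/100$, the second claim follows from the first. Otherwise both particles are present at level $|y|$. By (15), the expected length traveled until then and the expected value of $\Phi$ there are both at most $C(R(x,y)+w_x+w_y)$. □

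**Obstacles lengthen chains.** For $\theta\in(0,1)$ and $x\ne y$, with $r:=R(x,y)$, define the discounted length

$$\ell_\rho(x,y):=r\,\theta^{\max\{N(x;100r,\rho),\,N(y;100r,\rho)\}} .$$

**Lemma 8.** *There are universal constants $\theta\in(0,1)$ and $c>0$ such that every sequence of distinct vertices $z_0,\dots,z_k$ with $R(z_0,z_k)\ge\rho$ satisfies*

$$\sum_{i=1}^k\ell_\rho(z_{i-1},z_i)\ge c\rho .$$

*Proof.* Let $Q$ be a large even integer, to be chosen in terms of $\epsilon$. Set $\delta:=1/Q$ and $c_1:=\delta/16$. Choose $\theta<1$ so that

$$\theta^Q\ge1/2\qquad\text{and}\qquad(1+\delta)(1-\delta/4)\,\theta^{34Q+2}\ge1 .$$

Identify a vertex $z$ with the point $(R(z,\cdot),h(z))$ of $\mathbb R^V\times\mathbb R$, under the norm $\|(f,t)\|:=(\|f\|_\infty^2+t^2)^{1/2}$. Then

$$\|x-y\|^2=R(x,y)^2+(h(x)-h(y))^2,$$

so $R(x,y)\le\|x-y\|\le\sqrt2R(x,y)$. In this proof, lengths and diameters of arcs refer to this norm.

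Join consecutive $z_i$ by segments to form a curve. We call the segments *links* and the $z_i$ *corners*. On each link mark an endpoint that attains the maximum in $\ell_\rho$. On a link with marked endpoint $z$ and $R$-length $r$, set $n_L:=N(z;100r,L)$. For an arc $I$ of the curve let $W(I,L):=\int_I\theta^{n_L}$, integrated with respect to arc length.

It suffices to prove that

$$W(I,L)\ge c_1L\quad\text{for every arc $I$ of diameter at least }L, \tag{17}$$

for we may then take $c=c_1/\sqrt2$. If $L$ is small, then $n_L=0$ and (17) holds. We prove it for $L$, assuming it for all values up to $0.6L$.

*Step 1: cutting the arc.* Passing to a subarc, we may assume that the diameter of $I$ equals $L$ and is attained by its endpoints. Suppose $I$ contains a piece of a single link of length at least $\delta L/8$. Then $n_L\le Q$ on that piece, and (17) follows.

Otherwise let $u,v$ be the first and last corners of $I$. Then $L_0:=\|u-v\|\ge(1-\delta/4)L$. Define the unit vector

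$$(\alpha,\beta):=\big(R(u,v),\,h(v)-h(u)\big)/L_0,$$

so that $\alpha\ge1/\sqrt2$, and the affine function

$$\Gamma(f,t):=\tfrac\alpha2\big(f(u)-f(v)\big)+\beta t+\text{const}.$$

We choose the constant so that $\Gamma(u)=0$. Then $\Gamma(v)=L_0$, and $\Gamma$ is 1-Lipschitz.

For $s\in[0,L_0]$ let $p(s)$ be the first point of the curve, starting from $u$, at which $\Gamma=s$. For $J=[s,s']$ let $I_J$ be the arc from $p(s)$ to $p(s')$. Call a dyadic subinterval $J$ of $[0,L_0]$ *wide* if $I_J$ has diameter at least $(1+\delta)|J|$, and *bare* if $I_J$ contains no corner. The interval $[0,L_0]$ is neither.

Let $\mathcal J$ be the family of maximal dyadic intervals that are wide or bare. Only boundedly many intervals of each length fail to be bare, so $\sum_{J\in\mathcal J}|J|=L_0$. For $J\in\mathcal J$ the parent of $J$ is not wide, so $I_J$ has diameter at most $3|J|$.

Every $J\in\mathcal J$ satisfies $W(I_J,(1+\delta)|J|)\ge c_1(1+\delta)|J|$. For wide $J$ this is the induction hypothesis. For bare $J$ the arc lies in one link and has length at least $|J|$, so $n_{(1+\delta)|J|}=0$ on it.

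Let $n_J^*$ be the maximum of $N(z;100\max\{r,|J|\},L)$ over the links that meet $I_J$. At most two disjoint ranges meet the interval $((1+\delta)|J|,100|J|)$. Hence $n_L\le n_{(1+\delta)|J|}+n_J^*+2$ on $I_J$. We will show that

$$\sum_{J\in\mathcal J}|J|\,n_J^*\le34QL_0 . \tag{18}$$

Jensen's inequality then gives

$$W(I,L)\ge c_1(1+\delta)\sum_J|J|\,\theta^{n_J^*+2}\ge c_1(1+\delta)L_0\,\theta^{34Q+2}\ge c_1L .$$

*Step 2: counting scales.* Call a dyadic length $m=2^{-i}L_0$ *clean* at $s$ if the window $[s-Qm,s+Qm]$ lies in $[0,L_0]$ and meets no member of $\mathcal J$ of length at least $m$. For $s$ interior to $J\in\mathcal J$, let $U(s)$ be the number of dyadic lengths in $(|J|,L_0]$ that are not clean at $s$.

If such a length $m$ is not clean, then $s$ lies within $Qm$ of an endpoint of some $J'\in\mathcal J\cup\{[0,L_0]\}$ with $|J'|\ge m$. Therefore

$$\int_0^{L_0}U(s)\,ds\le\sum_{J'}\sum_{m\le|J'|}4Qm\le16QL_0 .$$

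Let $(x,a)$ be an obstacle counted in $n_J^*$, with range $[\lambda,\lambda']$, and let $s\in J$. Then

$$\|x-p(s)\|\le\sqrt2\lambda/10+\sqrt2\lambda/100+3\lambda/100\le\lambda/5 .$$

For $\nu\in\{\lambda,\lambda'\}$ let $m(\nu)$ be the dyadic length with $10\nu\le Qm(\nu)<20\nu$. It lies in $(|J|/Q,L_0]$.

We claim that *$m(\lambda)$ and $m(\lambda')$ are not both clean at $s$*. Obstacles with disjoint ranges have distinct values of $m(\lambda)$, and distinct values of $m(\lambda')$. So the claim gives $n_J^*\le2(U(s)+Q)$, and integration gives (18). To prove the claim we suppose that both lengths are clean and find a gate at distance $\lambda$.

*Step 3: clean scales are straight.* Fix $\nu\in\{\lambda,\lambda'\}$ and let $m:=m(\nu)$. Write $\approx$ for equality up to $O(\nu/\sqrt Q)$, with an absolute implied constant.

Let $J_i$, $|i|\le Q/2$, be consecutive dyadic intervals of length $m$ with $s\in J_0$. None is wide or bare. Choose a corner $q_i$ in each $I_{J_i}$. Then $R(x,q_0)\le\lambda/5+2m$, and for $i<j$,

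$$(j-i-2)m\le\Gamma(q_j)-\Gamma(q_i)\le\|q_j-q_i\|\le(j-i+3)m .$$

By the definition of $\Gamma$,

$$\Gamma(q_j)-\Gamma(q_i)=\alpha R(q_i,q_j)+\beta\big(h(q_j)-h(q_i)\big)-\alpha\big[(u|q_j)_{q_i}+(v|q_i)_{q_j}\big].$$

The first two terms sum to at most $\|q_j-q_i\|$. So the bracket is at most $5m/\alpha$. Also the planar vector $(R(q_i,q_j),h(q_j)-h(q_i))$ is within squared distance $10m\|q_j-q_i\|$ of $\|q_j-q_i\|(\alpha,\beta)$. Therefore, for $i<j$,

$$\begin{gathered}R(q_i,q_j)\approx\alpha(j-i)m,\qquad h(q_j)-h(q_i)\approx\beta(j-i)m,\\(u|q_j)_{q_i}\approx0,\qquad(v|q_i)_{q_j}\approx0 .\end{gathered} \tag{19}$$

*Step 4: the vertex $a$ lies to one side.* Take $\nu=\lambda'=R(x,a)$ and put $q:=q_0$. For large $Q$ we have $R(x,q)\le\lambda'/400$. Choose $j$ with $\alpha jm\approx\lambda'$, and put $q^\pm:=q_{\pm j}$.

Start both the walk and the reversed walk at $o$. For $z\ne q$, their probabilities of visiting $z$ before $q$ add up to

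$$\frac{2(o|z)_q}{R(q,z)}=1+\frac{h(q)-h(z)}{R(q,z)} .$$

Sum this over $z\in\{q^-,q^+,a\}$. By (19) and $h(a)\le h(x)$, the total is at least $2.98$ for large $Q$. So for one of the two walks the three probabilities sum to at least $1.49$.

Since $(q^-|q^+)_q\approx0$, Lemma 1(v) shows that this walk visits both $q^-$ and $q^+$ before $q$ with probability at most $0.01$. By inclusion–exclusion, for one choice of sign it visits both $a$ and $q^\pm$ before $q$ with probability at least $0.24$. By Lemma 1(v) again, one of the four numbers $g_q(a,q^\pm)$, $g_q(q^\pm,a)$ is at least $\lambda'/5$.

Reversing the walk preserves $R$, and (19) is symmetric between the two ends of the arc. We may therefore assume that $g_q(a,q^-)\ge\lambda'/5$.

This says that the walk from $a$ enters the curve on the side of $u$. We also need the walk to leave for $a$ from that side. Let $y=q_{-i}$, with $0<i<j$, satisfy $R(q,y)\approx\lambda'/10$. By Lemma 1(i) and (19),

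$$g_y(a,q^-)\ge\lambda'/11\qquad\text{and}\qquad g_y(q,q^-)\le2(q|q^-)_y\approx0 .$$

Lemma 1(ii) gives $g_y(q,a)\,g_y(a,q^-)\le g_y(q,q^-)R(y,a)$. Thus $g_y(q,a)\approx0$, and

$$g_q(y,a)=R(q,y)-g_y(q,a)\approx\lambda'/10 .$$

Lemma 1(i) and (19) also give $g_q(q^-,u)\approx R(q,q^-)$ and $g_q(u,y)\approx R(q,y)$. Apply Lemma 1(ii) to the triples $(a,q^-,u)$ and $(u,y,a)$. For large $Q$ we obtain

$$\min\{g_q(a,u),g_q(u,a)\}\ge\lambda'/12 .$$

*Step 5: a gate.* Now take $\nu=\lambda$, and denote the corners of Step 3 by $q_i'$. We have $R(x,q_0')\le\lambda/4$ and $R(x,q_{-Q/2}')>\lambda$, and consecutive corners are within $4m$. So some $b=q_{-i}'$ with $i>0$ satisfies $R(x,b)\approx\lambda$.

By (19), $(u|q_0')_b\approx0$, and (8) then gives $(u|x)_b\approx0$. Since $R(q,b)\le\lambda'/50$, Step 4 and Lemma 1(i) give

$$\min\{g_b(a,u),g_b(u,a)\}\ge\lambda'/16 .$$

As $R(b,a)\le2\lambda'$, inequality (7) gives $(x|a)_b\le32(x|u)_b\approx0$.

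For $Q$ large enough in terms of $\epsilon$, the vertex $b$ is therefore a gate from $x$ to $a$ at distance $\lambda=w(x,a)$. This contradicts Definition 2. □

We can now define the partitions used by GRAFT. Apply Lemma 6 with $\rho=2^j/300$, $\sigma=c\rho$, and the shortest-path metric generated by $\ell_\rho$. Lemma 8 verifies its hypothesis. We obtain a random partition $\mathcal P_j$ into cells of diameter at most $2^j$ such that, with $r=R(x,y)$,

$$\mathbb P(\mathcal P_j\text{ separates }x,y)\le C\,r\,2^{-j}\,\theta^{N(x;100r,2^j/300)} . \tag{20}$$

When $2^j$ exceeds the diameter of $V$ we take $\mathcal P_j=\{V\}$.

*Proof of Theorem 3:* Consider one call, on a set $A$ with root $a$. The function $\bar w$ is 10-Lipschitz, and

$$w(x,a)\le\bar w(x)\le R(x,a)/100 .$$

Every $x\ne a$ thus has a ripe cell of largest index, and these cells partition $A\backslash a$. If the child containing $x$ has index $j$, then it is ripe and the $(j+1)$-cell of $x$ is not. Hence

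$$90\cdot2^j\le\bar w(x)<200\cdot2^j. \tag{21}$$

In particular a child has diameter at most $\operatorname{diam}(A)/9000$. By Lemma 7 and induction, every $x\in A$ satisfies

$$\mathbb E\,d_T(x,a)\le4\operatorname{diam}(A). \tag{22}$$

Fix $x\ne y$ and let $r:=R(x,y)$. Let $V=A_0\supset A_1\supset\cdots$ be the sets containing $x$ on which GRAFT is called. Let $\bar w_i$ be the value of $\bar w(x)$ in the call on $A_i$, and let $i^*$ be the last index with $y\in A_{i^*}$.

Condition on the partitions drawn up to and including the call on $A_{i^*}$. By (21) and the Lipschitz property, the children containing $x$ and $y$ have diameter at most $C(r+\bar w_{i^*})$. The widths of their roots obey the same bound. So Lemma 7 and (22) bound the conditional expectation of $d_T(x,y)$ by $C(r+\bar w_{i^*})$. If one of $x,y$ is the root of $A_{i^*}$, we use the first claim of Lemma 7 in place of the second. It remains to show that $\mathbb E\,\bar w_{i^*}\le Cr$.

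Set $N_i:=N(x;100r,\bar w_i/2)$. Condition on $A_0,\dots,A_i$, and suppose that $y\in A_i$ and $\bar w_i\ge100r$. Then neither $x$ nor $y$ is the root of $A_i$. By (21), we have $i^*=i$ only if some $\mathcal P_j$ with $2^j>\bar w_i/200$ separates $x$ and $y$. For such $j$ the exponent in (20) is at least $N_i-3$, because the upper endpoints of disjoint ranges differ by a factor of at least $100$. Summing (20) over $j$,

$$\bar w_i\,\mathbb P(i^*=i\mid A_0,\dots,A_i)\le C\,r\,\theta^{N_i}. \tag{23}$$

Now suppose $\bar w_{i+1}\ge100r$. Let $a'$ be the root of $A_{i+1}$, and let $z$ attain the maximum that defines $\bar w_{i+1}$. Then the obstacle $(z,a')$ covers $x$, and its range lies in

$$[\bar w_{i+1},\operatorname{diam}(A_{i+1})]\subseteq[\bar w_{i+1},\bar w_i/90].$$

This range is disjoint from all those counted in $N_{i+1}$, so $N_i\ge N_{i+1}+1$.

Hence the indices $i$ with $\bar w_i\ge100r$ have distinct values of $N_i$. Summing (23) gives

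$$\mathbb E\,\bar w_{i^*}\le100r+\frac{Cr}{1-\theta}. \qquad\square$$

With unit-cost real arithmetic, GRAFT runs in expected time polynomial in $n$ and $\log(R_{\max}/R_{\min})$, where $R_{\max}$ and $R_{\min}$ are the largest and smallest nonzero commute times. The reasons are as follows.

- Each vertex serves as a gate for an interval of distances, so the widths are found by sorting. They all exceed $R_{\min}/200$, so only logarithmically many indices $j$ matter.
- The numbers $N$ are found by greedy interval scheduling.
- Each partition takes $O(n^2\log n)$ rounds in expectation.
- Each ray has logarithmically many gates, and is exposed to $O(1)$ rings of each clock in expectation.

## 5 Signed and Directed Edges

With signed edges, $d_{\mathbf M}$ need not obey the triangle inequality. We show that it is within a factor of two of a truncated commute time on a larger graph.

**Theorem 9.** *There is a universal constant $C$ with the following property. For every nonsingular real matrix $\mathbf M$ which is diagonally dominant by rows and by columns, there is a random weighted tree $T$, whose nodes include $V$, such that (3) holds for all $p,q\in V$.*

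*Proof.* By (4), $d_{\mathbf M}(p,q)>0$ for $p\ne q$. So adding a sufficiently small multiple of $\mathbf I$ changes $d_{\mathbf M}$ by a factor of at most two. We may thus assume that all excesses are positive. Let $\mathbf M'$ be obtained from $\mathbf M$ by replacing each off-diagonal entry $M_{ij}$ with $-|M_{ij}|$.

*The double cover.* Form a directed graph with vertices $p^+$ and $p^-$ for each $p\in V$, and one further vertex $0$.

- If $M_{pq}<0$, add edges $p^\pm\to q^\pm$ of weight $|M_{pq}|$.
- If $p\ne q$ and $M_{pq}>0$, add edges $p^\pm\to q^\mp$ of weight $M_{pq}$.
- Add edges $p^\pm\to0$ of weight $\sigma_p$, and edges $0\to p^\pm$ of weight $\sigma_p'$.

This graph is strongly connected, and the in-weight of every vertex equals its out-weight. So the squared distance $R$ induced by its Laplacian is a multiple of its commute time. Theorem 3 and (11) apply to it.

With the row and column of $0$ deleted, this Laplacian acts as $\mathbf M$ on odd functions and as $\mathbf M'$ on even functions. Writing $k(p):=(\mathbf M^{-1})_{pp}$, we obtain

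$$r(p,q):=R(p^+,q^+)=R(p^-,q^-)=\tfrac12\big(d_{\mathbf M}(p,q)+d_{\mathbf M'}(p,q)\big),\qquad R(p^+,p^-)=2k(p).$$

The triangle inequality gives $|k(p)-k(q)|\le r(p,q)$. We claim that

$$\tilde d/2\le d_{\mathbf M}\le2\tilde d,\qquad\text{where}\quad\tilde d(p,q):=\min\{r(p,q),\,k(p)+k(q)\}. \tag{24}$$

The upper bound holds because $d_{\mathbf M'}\ge0$ and the symmetric part of $\mathbf M^{-1}$ is positive definite.

For the lower bound, write the Schur complement of $\mathbf M$ on $\{p,q\}$ as

$$\begin{pmatrix}\alpha_1&-\beta_1\\-\beta_2&\alpha_2\end{pmatrix}.$$

Gaussian elimination preserves strict diagonal dominance, so $|\beta_i|<\min\{\alpha_1,\alpha_2\}$. Inverting this matrix gives

$$\frac1{d_{\mathbf M}(p,q)}=\frac{\alpha_1(\alpha_2-\beta_2)+\beta_2(\alpha_1-\beta_1)}{(\alpha_2-\beta_2)+(\alpha_1-\beta_1)},\qquad\frac{d_{\mathbf M}(p,q)}{k(p)+k(q)}=1-\frac{\beta_1+\beta_2}{\alpha_1+\alpha_2}.$$

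The first formula, together with the same formula with the indices exchanged, shows that

$$\max_i\beta_i\le1/d_{\mathbf M}(p,q)\le\min_i\alpha_i .$$

The same holds for $\mathbf M'$, with entries $\alpha_i',\beta_i'$. The Neumann series expresses $\beta_i$ as a sum over paths, and $\beta_i'$ as the sum of the absolute values of the same terms. So $\beta_i\le\beta_i'$.

If $d_{\mathbf M}(p,q)\le(k(p)+k(q))/2$, it follows that

$$\frac1{d_{\mathbf M'}(p,q)}\ge\frac{\beta_1+\beta_2}2\ge\frac{\alpha_1+\alpha_2}4\ge\frac1{2d_{\mathbf M}(p,q)} .$$

Hence $r(p,q)\le\frac32d_{\mathbf M}(p,q)$ in this case, which proves (24).

*The tree.* Draw $t$ uniformly from $[0,1)$ and group the vertices by the value $j=\lfloor\log_2k(p)-t\rfloor$. In group $j$ we have $2^j\le k(p)<2^{j+2}$. Split that group into cells of $r$-diameter at most $2^j$ by (11).

For each cell take an independent tree from Theorem 3 for the double cover, and represent each $p$ of the cell by $p^+$ in that tree. Join one such representative to a common hub by an edge of length $2^{j+2}$.

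Two vertices in the same cell are at tree distance at least $r(p,q)=\tilde d(p,q)$, and at expected distance at most $Cr(p,q)$. Two vertices in different cells are at distance at least $k(p)+k(q)$. Given the cells, their expected distance is at most $C(k(p)+k(q))$.

By (11) and $|k(p)-k(q)|\le r(p,q)$, the vertices lie in different cells with probability at most $Cr(p,q)/(k(p)+k(q))$. Thus $d_T\ge\tilde d$ and $\mathbb Ed_T\le C\tilde d$. Doubling all lengths and using (24) completes the proof. □

### What a Graph Can Represent

We use a theorem of Gupta [14]: for any weighted tree and any subset of its nodes, there is a weighted tree on that subset alone whose distances are between one and eight times the original ones. So in Theorems 3 and 9 we may take the node set to be exactly $V$.

**Corollary 10.** *Let $\mathbf M$ be the Laplacian of a strongly connected directed graph, or a nonsingular matrix which is diagonally dominant by rows and by columns.*

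*(a) There are $\lceil2\log_2n\rceil$ weighted trees $T_i$ on $V$ such that $d_{\mathbf M}\le\min_id_{T_i}\le Cd_{\mathbf M}$ for all pairs simultaneously.*

*(b) There is a linear map from $\mathbb R^n$ to $L_1$ under which the distance between any two probability vectors is within a factor $C$ of their optimal transport cost with respect to $d_{\mathbf M}$.*

*(c) Suppose that $V$ contains the points of the $m\times m$ grid, and that some multiple of $d_{\mathbf M}$ lies between the Euclidean distance and $D$ times that distance on these points. Then $D=\Omega(\log m)$.*

*Proof.* For (a), draw the trees independently. By Markov's inequality, each tree stretches a given pair by more than twice the bound in (3) with probability at most $1/2$. Take a union bound over the pairs.

Part (b) follows by the argument of [10]. In a tree, the transport cost is the sum over the edges of the length times the absolute net mass on one side. This is the $\ell_1$ norm of a linear function of the difference of the two vectors. By (3) it is at least the cost for $d_{\mathbf M}$, and its mean is at most $C$ times that cost.

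For (c), the tree in (3) approximates the grid with expected distortion $O(D)$. Every distribution over trees that never contract the grid metric has expected distortion $\Omega(\log m)$ [19]. □

Part (a) describes all $n^2$ squared kernel distances, up to a constant factor, by $O(n\log n)$ numbers. Since it holds for all pairs at once, searching the trees finds an approximate nearest neighbor in any set of vertices. That set may be chosen adaptively, as the mistake set of POUNCE is.

The unsquared distance $\sqrt R$ of a strongly connected directed graph has an even simpler description, as a hierarchy of clusters. Draw the partitions (11) with $\Delta=2^j$ for all $j$, taking them trivial once $2^j$ exceeds the diameter. For $x\ne y$ set $U(x,y):=2^{(j+1)/2}$, where $j$ is the largest index at which $x$ and $y$ are separated. Then $U$ is an ultrametric, $U\ge\sqrt R$, and

$$\mathbb E\,U(x,y)\le\sum_j2^{(j+1)/2}\min\{1,C_0R(x,y)2^{-j}\}\le C\sqrt{R(x,y)} .$$

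## 6 Discussion

We have shown that the commute times of every strongly connected directed graph are, up to a universal factor, the distances of a random tree that never underestimates them. The same holds for the squared kernel distances of every nonsingular matrix that is diagonally dominant by rows and columns. Directions and signs can change the geometry of a particular graph greatly, but they do not lead outside this class. We have not tried to optimize the constant, and the one given by our proof is far too large for practical use.

The bound (1) has a cover term and a margin term, and (3) says nothing about the margin. For example, join the centers of two $m$-leaf stars by an edge, with all weights equal to one. All resistances lie in $[1,3]$, so a single star with a new center and spokes of length $3/2$ satisfies (3). Yet the labeling that distinguishes the two stars has squared norm $4$ in the graph and of order $m$ in that tree.

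Two questions remain open. Can a random tree satisfy (3) and also preserve the margin of every labeling in expectation? And can the commute times of every strongly connected directed graph be matched, up to a constant factor, by the resistances of a single undirected graph?
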